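\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\In}{\mathsf{In}}

\begin{document}
\title{Tight Lower Bounds for Distributed Backup Placement\\ in Graphs of Bounded Neighborhood Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the backup placement problem every vertex of a network selects one neighbor, and the load is the largest number of vertices that select the same vertex. Barenboim and Oren \cite{source} achieve load $c$, and hence a $c$-approximation, in one round on graphs with neighborhood independence at most $c$. We show that fast deterministic algorithms cannot improve this by even one unit, however large the degrees are. For every $c\ge2$ and every multiple $\Delta$ of $c$, there are $\Delta$-regular graphs with neighborhood independence $c$ and optimum load $1$ on which load $c-1$ requires $\Omega(\log n/\log\Delta)$ deterministic rounds and $\Omega(\log\log n/\log\Delta)$ randomized rounds in the LOCAL model.

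For every constant $c\ge2$ we then determine the LOCAL complexity of every approximation ratio $\alpha<c$ on this graph family. Deterministically it is $\Theta(\log n)$ for $2\le\alpha<c$, and $\Theta(n)$ for $\alpha<2$. Randomization helps precisely when $\lfloor c/2\rfloor+1\le\alpha<c$, where the complexity drops to $\Theta(\log\log n)$. More generally, the best load that randomized algorithms can guarantee in sublogarithmic time is $\lceil(c+\OPT)/2\rceil$, halfway between the one-round solution and the optimum.
\end{abstract}

\section{Introduction}

{\bf Background:} Let $G=(V,E)$ be an $n$-vertex graph without isolated vertices. In a \emph{backup placement} every vertex $v$ selects a member of its neighborhood $\Gamma(v)$ to hold a copy of its data. The \emph{load} of a vertex is the number of vertices that select it, and the load of a placement is the maximum load of a vertex. We write $\OPT=\OPT(G)$ for the smallest possible load. Halld\'orsson, K\"ohler, Patt-Shamir and Rawitz \cite{hkpr} introduced the distributed problem and gave an $O(\log n/\log\log n)$-approximation in polylogarithmic time. Assadi, Bernstein and Langley \cite{abl} improved the ratio to a constant. (The $2$-approximation of \cite{chsw} for semi-matchings concerns a quadratic cost rather than the maximum load.)

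Much less time suffices when the \emph{neighborhood independence} is at most $c$, that is, when no vertex has $c+1$ pairwise non-adjacent neighbors. For such graphs Barenboim and Oren first obtained load $2c+1$ in constant time \cite{bo}, and then load $c$ in one round \cite{source}. Their one-round rule, \emph{next-modulo}$(v,\Gamma(v))$, returns the first neighbor that follows $v$ in the cyclic order of IDs. In particular, $\OPT\le c$.

A star shows that load $c$ is sometimes necessary. This says nothing about the approximation ratio, since on a star load $c$ is optimal. The question is whether additional rounds, random bits or large degrees help when $\OPT$ is small. Two lower bounds appear in \cite{bo}: $\Omega(\log n)$ rounds for an optimal placement in trees, and $\Omega(\sqrt{\log n/\log\log n})$ rounds for an approximate one. The latter needs unbounded neighborhood independence. To our knowledge, the best ratio achievable in constant time for a given $c$ has not been determined.

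We work in the LOCAL model. Vertices have unique IDs of $O(\log n)$ bits, they know $n$ and $c$, and message size is unrestricted. The network need not be connected. In a $T$-round algorithm the selection of $v$ is a function of its \emph{view}: the subgraph induced by the vertices within distance $T$ of $v$, together with their IDs and private random bits. We may assume that this function is defined on all views and always returns a neighbor. Our lower bounds hold with IDs $1,\dots,n$ and for success probability $2/3$. Our randomized algorithm succeeds with high probability.

\medskip\noindent
{\bf Our Results:} Our main result, in Section \ref{sec:dense}, is that the ratio $c$ of the one-round algorithm is optimal among deterministic algorithms with $o(\log n/\log\Delta)$ rounds. This holds on $\Delta$-regular graphs, for every $c\ge2$ and every multiple $\Delta$ of $c$, and neither parameter has to be constant. For randomized algorithms the same holds with $o(\log\log n/\log\Delta)$ rounds. The hard graphs are line graphs of hypergraphs, one of the dense families for which the algorithm of \cite{source} was designed. They admit load $1$, and yet some vertex receives $c$ backups.

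Sections \ref{sec:small}--\ref{sec:cons} give the entire tradeoff between time and load for constant $c$. It is shown in Table \ref{tab}, and all of its thresholds are exact. For example, let $c=5$. Ratio $5$ takes one round. Ratios $4$ and $3$ take $\Theta(\log n)$ deterministic or $\Theta(\log\log n)$ randomized rounds. Ratio $2$ takes $\Theta(\log n)$ rounds even with randomization, and any smaller ratio takes linear time. We also obtain a lower bound on stabilization time. We do not address the approximation ratio of the matching algorithm of \cite{source}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Ratio $\alpha$ & Load $L$, given $\OPT\le k$ & Deterministic & Randomized\\
\hline
$\alpha\ge c$ & $L\ge c$ & $1$ \cite{source} & $1$ \cite{source}\\
$\lfloor c/2\rfloor+1\le\alpha<c$ & $\lceil(c+k)/2\rceil\le L<c$ & $\Theta(\log n)$ & $\Theta(\log\log n)$\\
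$2\le\alpha<\lfloor c/2\rfloor+1$ & $k<L<\lceil(c+k)/2\rceil$ & $\Theta(\log n)$ & $\Theta(\log n)$\\
$1\le\alpha<2$ & $L=k$ & $\Theta(n)$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{LOCAL complexity of backup placement in graphs with neighborhood independence at most $c$, for integer constants $1\le k<c$. The first two columns describe two versions of the task.}
\label{tab}
\end{table}

\noindent
{\bf Related lower bounds and techniques:} On subdivided regular trees, backup placement is close to sinkless orientation, whose complexity is $\Theta(\log n)$ deterministically and $\Theta(\log\log n)$ with randomization \cite{lll,ckp,gs}. Sparse instances of this kind cannot be made dense by replacing vertices with cliques, because the members of a clique can then select one another.

We use the game method of Marks \cite{marks}, which Brandt et al.\ \cite{games} adapted to the LOCAL model. Their trees come with a proper edge coloring. The analogous coloring of cliques would make our problem trivial, since every vertex could use its clique of the first color. We therefore let the players choose the cliques as well as the IDs, inside a fixed graph of high girth. Such a host graph is also used for sinkless orientation in \cite{simple}. The closest earlier lower bound is the one for ``forbidden degree'' labelings of bounded-degree trees \cite{binary}. Marking the cliques in which a vertex selects or is selected gives such a labeling when the load is at most $c-2$. Our argument treats the two roles separately, and reaches the exact threshold for all degrees.

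The averaging argument in Section \ref{sec:small} follows the approach of \cite{bo} and of Flor\'een et al.\ \cite{maxmin}, who proved an inapproximability bound of about half the degree for local max-min linear programs. Our algorithms use the orientation routines of Ghaffari et al.\ \cite{split} and the local Hall argument of Brandt et al.\ \cite{hall}. The new algorithmic step is a reduction to bounded-degree orientation that does not lose even an additive constant in the load.

\section{Lower Bound for Backup Placement in Dense Graphs}\label{sec:dense}

We use the following theorem of Erd\H{o}s and Sachs \cite{es}. For all $D\ge2$ and $g\ge3$ there is a $D$-regular graph with girth at least $g$ and at most $D^g$ vertices.

Fix $c\ge2$, $m\ge2$ and $T\ge1$, and let $\Delta=c(m-1)$. Take a $cm$-regular graph of girth at least $4T+5$ on $N\le(cm)^{4T+5}$ vertices, and let $B$ be its bipartite double cover. Then $B$ is $cm$-regular, its girth is at least $4T+6$, and its sides $X,Y$ have $N$ vertices each.

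Split each vertex of $X$ into $m$ vertices of degree $c$, and each vertex of $Y$ into $c$ vertices of degree $m$, distributing the edges arbitrarily. Denote the resulting graph by $B'$ and its sides by $X',Y'$. Splitting does not decrease the girth. The network $G_0$ has vertex set $X'$, and two vertices are adjacent in $G_0$ if they have a common neighbor in $B'$. Thus each vertex of $Y'$ represents a clique of size $m$.

\begin{lemma}\label{lem:graph}
The graph $G_0$ is $\Delta$-regular and has $n_0\le(2\Delta)^{4T+6}$ vertices. Each vertex lies in exactly $c$ maximal cliques, the neighborhood independence is $c$, and $\OPT(G_0)=1$.
\end{lemma}
\begin{proof}
We have $n_0=mN$ and $cm\le2\Delta$. Since $B'$ has no cycle of length $4$ or $6$, each neighborhood in $G_0$ consists of $c$ disjoint cliques of size $m-1$ with no edges between them. The bipartite double cover of $G_0$ is regular, and so it has a perfect matching. Such a matching is a placement of load $1$.
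\end{proof}

Now fix a deterministic $T$-round algorithm $\Alg$ and a set $J$ of $n_0$ IDs. Identify $X$ with a subset of $J$. We find a bad assignment of IDs to $G_0$ by playing games on the edges of $B$.

Let $h=2T+1$. Every ball of radius $h+1$ in $B$ or in $B'$ is a tree. Put $d(z)=c$ for $z\in X$, and $d(z)=m$ for $z\in Y$. For an edge $zz'$ of $B$, a \emph{branch at $z$ away from $z'$} is a subtree of $B$ of depth $h$, rooted at $z$ and avoiding $z'$, in which every vertex $w$ of depth less than $h$ has exactly $d(w)-1$ children.

The \emph{game on an edge $xy$}, where $x\in X$ and $y\in Y$, has two players. The \emph{owner of $x$} builds a branch at $x$ away from $y$, and the \emph{owner of $y$} builds a branch at $y$ away from $x$. In step $j=1,\dots,h$, first the owner of $y$ and then the owner of $x$ chooses level $j$ of their branch. Both see all earlier moves.

At the end, the two branches and the edge $xy$ form a tree $\tau$. Let $G(\tau)$ be the graph on the $X$-vertices of $\tau$ in which two vertices are adjacent if they have a common neighbor in $\tau$. Its vertices are distinct IDs, so we can run $\Alg$ on it. Let $K$ be the set of the $m$ neighbors of $y$ in $\tau$. This is a clique of $G(\tau)$ that contains $x$. We consider two events:
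\[
\Out:\ x\text{ selects a vertex of }K,\qquad\qquad
\In:\ \text{some vertex of }K\text{ selects }x.
\]
The game is finite and has perfect information. Hence, if one player cannot force an event, the other player can force its complement. The next lemma combines strategies from several games in one network.

\begin{lemma}\label{lem:glue}
Let $z$ be a vertex of $B$, and let $z_1,\dots,z_{d(z)}$ be distinct neighbors of $z$. For each $i$, fix a strategy for the owner of $z_i$ in the game on $zz_i$. Then there are plays $\tau_i$ that follow these strategies, and one assignment of the IDs $J$ to $G_0$, with the following properties.
\begin{enumerate}
\item[(a)] The clique $K_i$ of game $i$ is a maximal clique of $G_0$, and each of its vertices makes the same selection in $G_0$ as in $G(\tau_i)$.
\item[(b)] If $z\in X$, then $K_1,\dots,K_c$ are the $c$ maximal cliques of $G_0$ that contain $z$. If $z\in Y$, then every $K_i$ equals $\{z_1,\dots,z_m\}$.
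\end{enumerate}
\end{lemma}
\begin{proof}
We build branches $\beta_i$ at $z_i$ away from $z$ simultaneously, level by level. Level $0$ of $\beta_i$ is $z_i$, and its other levels are chosen by the $i$th strategy. In game $i$, the owner of $z$ plays as level $j$ the union of the levels $j-1$ of all $\beta_{i'}$ with $i'\ne i$. These moves are legal. To choose level $j$, a strategy needs at most the levels $1,\dots,j$ of its opponent. These come from levels $0,\dots,j-1$ of the other branches, which have already been built. So the construction is well defined.

Let $\sigma$ be the tree formed by the edges $zz_i$ and the branches $\beta_i$. It contains every $\tau_i$. Rooted at $z$, it has depth $h+1$, and each vertex $w$ of smaller depth has degree $d(w)$. Hence $\sigma$ is isomorphic to a ball of radius $h+1$ in $B'$, with $X$ mapped into $X'$. Transfer the IDs along this isomorphism, and assign the remaining IDs arbitrarily. This gives (b) and the first part of (a).

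Let $w\in K_i$. By the girth of $B'$, the view of $w$ in $G_0$ is determined by the ball of radius $2T$ around $w$ in $B'$. Since $w$ has depth at most $1$ in its branch of $\tau_i$, and $h=2T+1$, this ball lies in $\tau_i$. Thus $w$ has the same view in $G_0$ and in $G(\tau_i)$.
\end{proof}

\begin{theorem}\label{thm:det}
For every deterministic $T$-round algorithm and every set $J$ of $n_0$ IDs, there is an assignment of $J$ to $G_0$ on which the algorithm produces load at least $c$. Hence a ratio below $c$ requires $\Omega(\log n/\log\Delta)$ deterministic rounds on $\Delta$-regular graphs with neighborhood independence $c$, for every $c\ge2$ and every multiple $\Delta$ of $c$.
\end{theorem}
\begin{proof}
Suppose that the load is at most $c-1$ under every assignment. Call an edge $xy$ of $B$ \emph{repelling} if the owner of $y$ can force $\Out$ to fail, and \emph{loading} if the owner of $y$ can force $\In$. Call it \emph{free} if it is neither. On a free edge the owner of $x$ has a strategy that forces $\Out$, and also a strategy that forces $\In$ to fail. We bound the number of edges of each type.
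\begin{itemize}
\item Each $x\in X$ has at most $c-1$ repelling edges. Otherwise, apply Lemma \ref{lem:glue} to $c$ of them. Then $x$ selects a vertex in none of its $c$ cliques, which is impossible.
\item Each $x\in X$ has at most $c-1$ loading edges. Otherwise, apply Lemma \ref{lem:glue} to $c$ of them. Then $x$ is selected from each of its $c$ cliques. These cliques meet only in $x$, so the load of $x$ is at least $c$.
\item Each $y\in Y$ has at most $m-1$ free edges. Otherwise, let $x_1y,\dots,x_my$ be free. Let the owner of $x_1$ force $\Out$, let the owners of $x_2,\dots,x_m$ force $\In$ to fail, and apply Lemma \ref{lem:glue}. Then $x_1$ selects some $x_i$ with $i\ge2$. So $\In$ holds in game $i$, a contradiction.
\end{itemize}
Counting the edges of $B$ gives $cmN\le2(c-1)N+(m-1)N$. This is false, because
\[
cm-2(c-1)-(m-1)=(c-1)(m-2)+1>0 .
\]
The time bound follows from Lemma \ref{lem:graph}.
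\end{proof}

We pass to randomized algorithms by a union bound over ID assignments, as in \cite{ckp}.

\begin{theorem}\label{thm:rand}
Let $G_1$ consist of $n_0!$ disjoint copies of $G_0$. For every randomized $T$-round algorithm there is an assignment of IDs to $G_1$ on which the load is at least $c$ with probability greater than $1/2$. Hence a ratio below $c$ requires $\Omega(\log\log n/\log\Delta)$ randomized rounds on the graph family of Theorem \ref{thm:det}.
\end{theorem}
\begin{proof}
Give each copy its own block $J$ of $n_0$ IDs, and regard the random bits as attached to the IDs. Once the bits are fixed, the algorithm is deterministic, and one of the $n_0!$ assignments of $J$ yields load at least $c$. Therefore some fixed assignment yields such a load with probability at least $1/n_0!$. Use it in this copy. The copies are independent, so all of them have load below $c$ with probability at most $1/e$. Finally, $n=n_0\cdot n_0!\le2^{n_0^2}$, and so $\log\log n=O(T\log\Delta)$.
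\end{proof}

Both theorems extend to any number of vertices that is larger by at least two. We put the unused IDs on a separate clique, which changes neither the optimum nor the neighborhood independence.

\section{Lower Bounds for Smaller Loads}\label{sec:small}

In this section we show that randomization stops helping below load $\lceil(c+\OPT)/2\rceil$. The instances have maximum degree at most $c$, and thus neighborhood independence at most $c$.

A \emph{$k$-instance} is obtained from a rooted tree, whose vertices we call \emph{hubs}, as follows. Subdivide every edge once, attach $k$ new leaves to the root, and attach at most $k-1$ new leaves to every other hub. Its optimum is exactly $k$. Indeed, the leaves of the root force load $k$. Conversely, let each subdividing vertex and its child select each other, let the attached leaves select their hubs, and let the root select one of its leaves. This placement has load $k$.

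\begin{theorem}\label{thm:half}
Let $1\le k<c$, $T\ge1$ and $n\ge c^{4T+11}$. For every randomized $T$-round algorithm there is an $n$-vertex network with maximum degree at most $c$ and $\OPT=k$ on which the load is at least $\lceil(c+k)/2\rceil$ with probability greater than $1/2$.
\end{theorem}
\begin{proof}
Let $D=c-k+1\ge2$. Take a $D$-regular graph of girth at least $2T+4$ on $N\le c^{2T+4}$ vertices, and call these vertices hubs. Delete one edge $pq$ and subdivide all the others. Attach $k$ leaves to each of $p,q$, and $k-1$ leaves to every other hub. In the resulting graph $H$ every hub has degree $c$. The number of non-hubs is
\[
\Big(\frac{DN}{2}-1\Big)+(k-1)N+2=\frac{(c+k-1)N}{2}+1,
\]
and all of them must select hubs. So in every placement some hub has load greater than $(c+k-1)/2$, that is, at least $\lceil(c+k)/2\rceil$.

Label $H$ from a block of $2cN$ IDs and run the algorithm. Some fixed hub $u$ has load at least $\lceil(c+k)/2\rceil$ with probability at least $1/N$. Let $H_u$ be the ball of radius $2T+2$ around $u$. The girth of $H$ is at least $4T+8$, and the distance between $p$ and $q$ is at least $4T+6$. Hence $H_u$ is a tree that contains at most one of $p,q$, and its vertices at distance $2T+2$ from $u$ are hubs.

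If $p$ or $q$ is at distance less than $2T+2$ from $u$, then $H_u$ is a $k$-instance rooted at that hub. Otherwise, since $D\ge2$, there is a hub at distance exactly $2T+2$. Attach $k$ new leaves to it in $H_u$. Its degree becomes $k+1\le c$, and we obtain a $k$-instance rooted at it. There are enough IDs for this, as $|V(H)|+k\le(c+1)N+k\le2cN$. In both cases the neighbors of $u$ have the same views as in $H$, so the distribution of the load of $u$ is unchanged.

Repeat this for $N$ disjoint blocks of IDs, and take the disjoint union of the $N$ resulting $k$-instances. Since $n\ge2cN^2+3$, we can put the unused IDs on a cycle. The optimum is $k$, and the probability that all loads are below $\lceil(c+k)/2\rceil$ is at most $(1-1/N)^N<1/2$.
\end{proof}

An optimal placement is a global problem, by the usual argument for perfect matchings in paths.

\begin{theorem}\label{thm:exact}
Let $1\le k<c$, $T\ge1$ and $n\ge2T(k+1)+3$. For every randomized $T$-round algorithm there is an $n$-vertex network with maximum degree at most $c$ and $\OPT=k$ on which the load exceeds $k$ with probability at least $1/2$.
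\end{theorem}
\begin{proof}
Subdivide a path of $2T$ hubs, and attach $k-1$ leaves to each hub. Attach one more leaf either to the leftmost or to the rightmost hub. Both choices give a $k$-instance with $2T(k+1)$ vertices. Put the other vertices on a cycle. In a placement of load $k$, every subdividing vertex must select the hub farther from the extra leaf, by induction along the path. The middle subdividing vertex has the same view in both networks, so it errs in one of them with probability at least $1/2$.
\end{proof}

\section{Backup Placement Algorithms that Meet the Lower Bounds}\label{sec:alg}

Throughout this section $c\ge2$ is a constant. We first reach load $\lceil(c+\OPT)/2\rceil$, and then load $\OPT+1$.

We rely on two orientations from \cite[Corollary 2.3 and Lemma 2.6]{split}. In the first, every vertex of degree at least $3$ has an outgoing edge. In the second, every vertex of degree at least $5$ has two outgoing edges. Each can be computed in any multigraph in $O(\log n)$ deterministic rounds, or in $O(\log\log n)$ randomized rounds with high probability.

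To \emph{splice} two edges $ux,uy$ at $u$ is to replace them by an edge $xy$, possibly a loop. An orientation of $xy$ orients the path $x,u,y$, and so gives $u$ exactly one incoming edge of the two. The next lemma is the contraction argument of \cite{split}.

\begin{lemma}\label{lem:orient}
A multigraph of maximum degree at most $c$ can be oriented in $O(\log n)$ deterministic or $O(\log\log n)$ randomized rounds so that each vertex of degree $d$ has in-degree at most $\lfloor d/2\rfloor+1$.
\end{lemma}
\begin{proof}
Delete loops whenever they appear. Repeat the following $c$ times: compute the second orientation, and let every vertex of degree at least $5$ splice two of its outgoing edges. These pairs of edges are disjoint. Afterwards all degrees are at most $4$, and the first orientation satisfies the required bound. Undoing a splice at $u$, or restoring a loop at $u$, adds $2$ to the degree of $u$ and $1$ to its in-degree, and does not affect other vertices. So the bound is preserved. All edges represent paths of constant length, and hence the simulation costs a constant factor.
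\end{proof}

Our algorithm fixes the selections of all vertices except for a set of \emph{clients}. Each client $v$ receives two distinct neighbors $a(v),b(v)$ as options, and an orientation decides between them. Components that consist of one edge are trivial, so we ignore them.

A \emph{leaf} is a vertex of degree $1$ in $G$. Let $\ell(u)$ be the number of leaves adjacent to $u$, and let $S=\{u:\ell(u)\ge1\}$. Among the vertices that are neither leaves nor in $S$, let $R_0$ consist of those with all their neighbors in $S$, and let $R_1$ consist of the rest. The graph $G[R_1]$ has no isolated vertices. There are six steps.

\begin{enumerate}
\item \emph{Stars.} Run next-modulo on $G[R_1]$. By \cite[Theorem 2.1]{source} its load is at most $c$, so the selected edges form a subgraph of maximum degree at most $c+1$. Go over these edges, and delete an edge if both its endpoints currently have degree at least $2$ in the subgraph. This partitions $R_1$ into stars with at least two vertices. A star is \emph{large} if it has at least three vertices. The non-center vertices of large stars are called \emph{rays}.

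\item \emph{Options.} For a ray $v$, let $a(v)$ be its center. For $v\in R_0$, let $a(v)$ be a neighbor that minimizes $\ell$. In both cases let $b(v)=\text{next-modulo}(v,\Gamma(v)\setminus\{a(v)\})$.

\item \emph{Conflicts.} Two rays $v,w$ \emph{conflict} if they are adjacent in $G$ and the sets $\{v,a(v),b(v)\}$ and $\{w,a(w),b(w)\}$ intersect. Go over the conflicting pairs, and handle a pair only if both its members are still rays. If they are the only two rays of one star, replace this star by a triangle. Otherwise detach both, and make the edge $vw$ a new part. A star left with two vertices is no longer large. At the end, $R_1$ is partitioned into large stars and \emph{small parts}, namely edges and triangles. The clients are the remaining rays and the vertices of $R_0$. Let $C(u)$ be the set of clients that have $u$ as an option.

\item \emph{Repair.} Fix a cyclic permutation $\pi$ on each small part. In parallel, every vertex $w$ of a small part with $C(w)=\emptyset$ and $|C(\pi(w))|=c$ finds a neighbor $v\in C(\pi(w))$ and resets $b(v)$ to $w$. The sets $C(\cdot)$ are updated accordingly.

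\item \emph{Selections of non-clients.} A leaf selects its neighbor, and a vertex of $S$ selects one of its leaves. Any other non-client $u$ selects a member of $C(u)$ if there is one. Otherwise $u$ lies in a small part, and it selects $\pi(u)$.

\item \emph{Selections of clients.} Form a multigraph on $V$ with an edge $a(v)b(v)$ for each client $v$. Let $A=\{a(v):v\text{ is a client}\}$. Every vertex outside $A$ splices its edges in pairs, leaving at most one. No edge is used twice, since every edge has an endpoint in $A$. Apply Lemma \ref{lem:orient} and undo the splices. Each client selects the head of its edge.
\end{enumerate}

Algorithm \ref{alg} lists the steps in short. It does not need to know $\OPT$.

\begin{algorithm}[ht]
\caption{Backup Placement with Load $\lceil(c+\OPT)/2\rceil$}\label{alg}
\begin{algorithmic}[1]
\State partition $R_1$ into stars using next-modulo
\State give options $a(v),b(v)$ to the rays and to the vertices of $R_0$
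\State move conflicting rays into edges and triangles
\State repair the options that point into small parts
\State fix the selections of all non-clients
\State orient the edges $a(v)b(v)$, and let each client select the head of its edge
\end{algorithmic}
\end{algorithm}

Call a vertex a \emph{server} if it is neither a leaf nor a client. For a server $u$, let $f(u)$ be the number of vertices that select $u$ in Step 5.

\begin{lemma}\label{lem:reduce}
In a graph with neighborhood independence at most $c$, Steps 1--5 are well defined and take $O(\log^*n)$ deterministic rounds. Afterwards, all options of clients are servers, and every server $u$ satisfies
\[
f(u)+|C(u)|\le c,\qquad f(u)\le\OPT,\qquad\text{and}\qquad f(u)\le\OPT-1\ \text{ if }u\in A.
\]
\end{lemma}
\begin{proof}
We start with the running time. Suppose that two adjacent rays $v,w$ have $b(v)=b(w)=u$ in Step 2. One of them, say $w$, lies between the other one and $u$ in the cyclic order. Since $w$ is a ray, $w\ne a(v)$, and so $v$ prefers $w$ to $u$. This contradiction shows that the rays with $b(v)=u$ are independent, so there are at most $c$ of them. At most $c+1$ rays have $a(v)=u$. Hence the conflict edges and the edges selected in Step 1 together form a subgraph of $G$ of maximum degree $O(c)$. Each operation in Steps 1 and 3 reads and changes only a ball of constant radius in this subgraph. We schedule these operations by a constant coloring of a suitable power of the subgraph built so far, which takes $O(\log^*n)$ rounds \cite{linial}. The other steps take constant time.

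Consider the situation after Step 3. No two remaining rays conflict. A vertex of $R_0$ is adjacent to no client, and no client is adjacent to a leaf. If a client were an option of another client, the two would therefore be conflicting rays. The same would hold for two adjacent members of a set $C(u)$. Thus all options are servers, and $C(u)$ together with the leaves of $u$ is independent. This gives $\ell(u)+|C(u)|\le c$.

Now let $w$ take part in Step 4. The set $C(\pi(w))\cup\{w\}$ consists of $c+1$ neighbors of $\pi(w)$, and $C(\pi(w))$ is independent. So $w$ has a neighbor $v\in C(\pi(w))$. The vertex $a(v)$ is not in a small part, and hence $b(v)=\pi(w)$ and $a(v)\ne w$. In particular, different vertices $w$ use different clients. The step changes $|C(w)|$ from $0$ to $1$, and $|C(\pi(w))|$ from $c$ to $c-1\ge1$. Consequently, the bound $\ell(u)+|C(u)|\le c$ still holds, and after Step 4 every vertex $w$ of a small part satisfies
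\begin{equation}\label{eq:repair}
C(w)=\emptyset\quad\Longrightarrow\quad|C(\pi(w))|\le c-1 .
\end{equation}
It remains to check the three kinds of servers.
\begin{itemize}
\item If $u$ is the center of a large star, then $f(u)=0$.
\item If $u$ is in a small part, then $u\notin A$, and only $\pi^{-1}(u)$ can select it in Step 5. So $f(u)\le1\le\OPT$. If $f(u)=1$, then $|C(u)|\le c-1$ by \eqref{eq:repair}.
\item If $u\in S$, then $f(u)=\ell(u)\le\OPT$. If moreover $u=a(v)$, then $v\in R_0$. The vertex that $v$ selects in an optimal placement has at most $\OPT-1$ leaves. By the choice of $a(v)$, so does $u$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:mid}
In graphs with neighborhood independence at most a constant $c\ge2$, Algorithm \ref{alg} computes a placement of load at most $\lceil(c+\OPT)/2\rceil$ in $O(\log n)$ deterministic rounds, or in $O(\log\log n)$ randomized rounds with high probability.
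\end{theorem}
\begin{proof}
The multigraph of Step 6 has maximum degree at most $c$, and its edges represent paths of constant length in $G$. So the running time follows from Lemmas \ref{lem:orient} and \ref{lem:reduce}.

A leaf has load at most $1$. A client can be selected only by its two options, and $2\le\lceil(c+\OPT)/2\rceil$. A server $u\notin A$ is selected by at most $\lceil|C(u)|/2\rceil$ clients, so its load is at most
\[
f(u)+\Big\lceil\frac{c-f(u)}2\Big\rceil=\Big\lceil\frac{c+f(u)}2\Big\rceil .
\]
A server $u\in A$ is selected by at most $\lfloor|C(u)|/2\rfloor+1=\lceil(|C(u)|+1)/2\rceil$ clients, so its load is at most $\lceil(c+f(u)+1)/2\rceil$. In both cases Lemma \ref{lem:reduce} gives the claimed bound.
\end{proof}

For the remaining upper bounds we adapt the method of Brandt et al.\ \cite{hall}, with a growth argument for alternating paths as in \cite{abl}. We include a proof of the form that we need. Here $\Gamma(Z)=\bigcup_{v\in Z}\Gamma(v)$.

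\begin{lemma}\label{lem:hall}
Let $W\subseteq V$ and $\rho>1$ be given. Suppose that an integer $L$ satisfies $L|\Gamma(Z)|\ge\rho|Z|$ for all $Z\subseteq W$. Then the vertices of $W$ can select neighbors with load at most $L$ in $O(1+\log_\rho n)$ deterministic rounds, without knowing $L$.
\end{lemma}
\begin{proof}
Let $r=\lfloor\log_\rho n\rfloor+1$. A \emph{closed pair} is a set $P\subseteq W$ with an assignment $\varphi$ of its members to neighbors, such that $\Gamma(u)\cap W\subseteq P$ for all $u\in\varphi(P)$. We claim that every $v\in W$ lies in a closed pair of load at most $L$ whose set is within distance $2r$ of $v$.

Let $W_0$ consist of the vertices of $W$ within distance $2r$ of $v$, and let $U$ consist of all vertices within distance $2r-1$. Take a largest partial assignment $\varphi$ of $W_0$ to neighbors in $U$ with load at most $L$. For $w,w'\in W_0$, write $w\to w'$ if $w'$ is assigned and $w$ is adjacent to $\varphi(w')$. Given a simple path $w_0\to\dots\to w_j$ with $w_0$ unassigned, we can \emph{shift} along it: assign $w_i$ to $\varphi(w_{i+1})$ for all $i<j$, and leave $w_j$ unassigned. This changes no load.

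Let $P$ be the set of assigned vertices that cannot be reached from an unassigned vertex. If $w'\in P$ and $w\in W$ is adjacent to $\varphi(w')$, then $w\in W_0$ and $w\to w'$, so $w\in P$. Thus $P$ and the restriction of $\varphi$ form a closed pair.

Suppose that $v\notin P$. By shifting, we obtain a largest assignment $\psi$ in which $v$ is unassigned. Put $Z_0=\{v\}$ and $Z_{i+1}=\psi^{-1}(\Gamma(Z_i))$. For $i<r$ we have $\Gamma(Z_i)\subseteq U$. Every $u\in\Gamma(Z_i)$ has load exactly $L$ under $\psi$. Otherwise we could shift along a path from $v$ to a neighbor of $u$ in $Z_i$ and assign this neighbor to $u$, which would enlarge $\psi$. Hence $|Z_{i+1}|=L|\Gamma(Z_i)|\ge\rho|Z_i|$, and $|Z_r|>n$. This contradiction proves the claim.

In the algorithm, each $v\in W$ finds a closed pair $(P_v,\varphi_v)$ of minimum load among those that contain $v$ and lie within distance $2r$ of it. Each $w\in W$ then selects $\varphi_v(w)$, where $v$ has the smallest ID with $w\in P_v$. Suppose that $w$ and $w'$ select the same vertex, following $v$ and $v'$ respectively. Both pairs are closed, so $w'\in P_v$ and $w\in P_{v'}$, and hence $v=v'$. Thus all the load of a vertex comes from a single pair, and it is at most $L$.
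\end{proof}

\begin{theorem}\label{thm:hall}
Let $c\ge2$ be a constant.
\begin{enumerate}
\item[(a)] In graphs with neighborhood independence at most $c$, load at most $\OPT+1$ can be achieved in $O(\log n)$ deterministic rounds.
\item[(b)] In $\Delta$-regular graphs with $\Delta\ge c^3$ in which each vertex lies in at most $c$ maximal cliques, load at most $2$ can be achieved in $O(\log n/\log\Delta)$ deterministic rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Every $Z\subseteq V$ satisfies $\OPT\cdot|\Gamma(Z)|\ge|Z|$. Since $\OPT\le c$, Lemma \ref{lem:hall} applies with $W=V$, $L=\OPT+1$ and $\rho=1+1/c$.

(b) Each vertex $v$ lists its maximal cliques as $Q_1(v),\dots,Q_c(v)$, with repetitions if needed. In phase $i=1,\dots,c$, group the vertices that have not yet selected according to $Q_i(v)$. In every group of size at least two, the members select one another cyclically. These selections have load at most $1$ in total. Let $W$ be the set of remaining vertices. A maximal clique contains at most $c$ vertices of $W$, one for each index $i$. So each vertex has at most $c^2$ neighbors in $W$, and $|\Gamma(Z)|\ge\Delta|Z|/c^2$ for all $Z\subseteq W$. Apply Lemma \ref{lem:hall} with $L=1$ and $\rho=\Delta/c^2\ge\Delta^{1/3}$.
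\end{proof}

Part (b) covers the graphs of Lemma \ref{lem:graph}. Thus, for constant $c\ge3$ and $\Delta\ge c^3$, the bound of Theorem \ref{thm:det} is tight on these graphs in both $n$ and $\Delta$.

\section{Consequences for Approximation and Self-Stabilization}\label{sec:cons}

We now combine the bounds of the previous sections.

\begin{theorem}
Fix integers $1\le k<c$. In graphs with neighborhood independence at most $c$, Table \ref{tab} gives the LOCAL complexity of computing an $\alpha$-approximate placement, for each fixed $\alpha\ge1$. It also gives the complexity of computing a placement of load at most $L$ under the promise $\OPT\le k$, for each fixed integer $L\ge k$.
\end{theorem}
\begin{proof}
Consider first the version with load $L$. The first row is the algorithm of \cite{source}. The second row follows from Theorems \ref{thm:det} and \ref{thm:rand} with $\Delta=c$, and from Theorem \ref{thm:mid}. The third row follows from Theorems \ref{thm:half} and \ref{thm:hall}(a). The last row follows from Theorem \ref{thm:exact}, since every component can be solved optimally in $O(n)$ rounds.

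An $\alpha$-approximation has load at most $\lfloor\alpha\rfloor$ when $\OPT=1$. So the lower bounds for $\alpha$ follow from the case $k=1$, in which $\lceil(c+k)/2\rceil=\lfloor c/2\rfloor+1$. The upper bounds follow because the algorithms do not need to know $\OPT$, and because $\OPT+1\le2\,\OPT$ and $\lceil(c+\OPT)/2\rceil\le(\lfloor c/2\rfloor+1)\OPT$.
\end{proof}

Finally, consider the synchronous self-stabilizing setting of \cite{source}, where IDs are stored in failure-free memory and all other memory may be corrupted. There, next-modulo stabilizes to load $c$ in one round. Any algorithm that stabilizes in $T$ rounds yields a $T$-round LOCAL algorithm: start it from a fixed memory content, run it for $T$ rounds, and output the selections. Theorem \ref{thm:det} therefore gives the following.

\begin{theorem}
Let $c\ge2$ and let $\Delta$ be a multiple of $c$. Every deterministic self-stabilizing algorithm that reaches load at most $c-1$ on $\Delta$-regular graphs with neighborhood independence $c$ has stabilization time $\Omega(\log n/\log\Delta)$.
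\end{theorem}

\begin{thebibliography}{99}

\bibitem{abl}
S. Assadi, A. Bernstein, and Z. Langley.
\newblock Improved bounds for distributed load balancing.
\newblock In {\em DISC}, 2020. arXiv:2008.04148.

\bibitem{binary}
A. Balliu, S. Brandt, Y. Efron, J. Hirvonen, Y. Maus, D. Olivetti, and J. Suomela.
\newblock Classification of distributed binary labeling problems.
\newblock In {\em DISC}, 2020. arXiv:1911.13294.

\bibitem{simple}
A. Balliu, J. H. Korhonen, F. Kuhn, H. Lievonen, D. Olivetti, S. Pai, A. Paz, J. Rybicki, S. Schmid, J. Studen\'y, J. Suomela, and J. Uitto.
\newblock Sinkless orientation made simple.
\newblock In {\em SOSA}, 2023.

\bibitem{source}
L. Barenboim and G. Oren.
\newblock Distributed backup placement in one round and its applications to maximum matching approximation and self-stabilization.
\newblock arXiv:1908.05700, 2019.

\bibitem{bo}
L. Barenboim and G. Oren.
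\newblock Fast distributed backup placement in sparse and dense networks.
\newblock arXiv:1902.08819, 2019.

\bibitem{games}
S. Brandt, Y.-J. Chang, J. Greb\'ik, C. Grunau, V. Rozho\v{n}, and Z. Vidny\'anszky.
\newblock Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics.
\newblock In {\em ITCS}, 2022. arXiv:2106.02066.

\bibitem{lll}
S. Brandt, O. Fischer, J. Hirvonen, B. Keller, T. Lempi\"ainen, J. Rybicki, J. Suomela, and J. Uitto.
\newblock A lower bound for the distributed Lov\'asz local lemma.
\newblock In {\em STOC}, 2016.

\bibitem{hall}
S. Brandt, Y. Maus, A. Narayanan, F. Schager, and J. Uitto.
\newblock On the locality of Hall's theorem.
\newblock In {\em SODA}, 2025. arXiv:2501.03649.

\bibitem{ckp}
Y.-J. Chang, T. Kopelowitz, and S. Pettie.
\newblock An exponential separation between randomized and deterministic complexity in the LOCAL model.
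\newblock {\em SIAM Journal on Computing}, 48(1):122--143, 2019.

\bibitem{chsw}
A. Czygrinow, M. Han\'ckowiak, E. Szyma\'nska, and W. Wawrzyniak.
\newblock Distributed 2-approximation algorithm for the semi-matching problem.
\newblock In {\em DISC}, 2012.

\bibitem{es}
P. Erd\H{o}s and H. Sachs.
\newblock Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
\newblock {\em Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{maxmin}
P. Flor\'een, P. Kaski, T. Musto, and J. Suomela.
\newblock Approximating max-min linear programs with local algorithms.
\newblock In {\em IPDPS}, 2008. arXiv:0710.1499.

\bibitem{split}
M. Ghaffari, J. Hirvonen, F. Kuhn, Y. Maus, J. Suomela, and J. Uitto.
\newblock Improved distributed degree splitting and edge coloring.
\newblock In {\em DISC}, 2017. Statement numbers refer to the full version, arXiv:1706.04746.

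\bibitem{gs}
M. Ghaffari and H.-H. Su.
\newblock Distributed degree splitting, edge coloring, and orientations.
\newblock In {\em SODA}, 2017.

\bibitem{hkpr}
M. M. Halld\'orsson, S. K\"ohler, B. Patt-Shamir, and D. Rawitz.
\newblock Distributed backup placement in networks.
\newblock In {\em SPAA}, pages 274--283, 2015.

\bibitem{linial}
N. Linial.
\newblock Locality in distributed graph algorithms.
\newblock {\em SIAM Journal on Computing}, 21(1):193--201, 1992.

\bibitem{marks}
A. S. Marks.
\newblock A determinacy approach to Borel combinatorics.
\newblock {\em Journal of the American Mathematical Society}, 29(2):579--600, 2016.

\end{thebibliography}
\end{document}
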